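# How Much Can a Ceiling Raise the Trace-Norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the largest factor by which clipping at a positive threshold can increase the trace-norm of an $n\times n$ matrix of rank $r$. The question arises from the double trace-norm regularizer for clipped matrix completion, which presumes that a matrix and its clipped version both have small trace-norm. We first show that the factor is unbounded at every rank. For $r=1,2,3$ it is asymptotic to $\frac1\pi\log\log n$, $\frac{\pi+4}{2\pi^2}\log\log n$ and $\frac2{3\pi}\log n$, respectively. For each fixed $r\ge4$ it has order $n^{1/2-3/(2r)}$, and for growing $r$ we determine it up to a factor $O((\log n)^{1/4})$. Furthermore, for fixed $r\ge3$, matrices with random factors attain the worst-case order. As a consequence, for $r\ge4$ there are matrices that one trace-norm recovers exactly from $O(n\log^2n)$ clipped observations, whereas the double trace-norm needs $\Omega(n^2)$.

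## 1 Introduction

A *ceiling* replaces every value above a threshold $C$ by $C$. In this paper, we study what this operation does to the singular values of a low-rank matrix.

### 1.1 Two trace-norms

Teshima, Xu, Sato, and Sugiyama (2019) introduced *clipped matrix completion* (CMC), in which a low-rank matrix $M$ is to be recovered from random entries of $\mathrm{Clip}(M):=\min\{M,C\}$. They proved an exact recovery guarantee for trace-norm minimization. They also proposed a method, DTr-CMC, with the regularizer

$$\lambda_1\|X\|_{\rm tr}+\lambda_2\|\mathrm{Clip}(X)\|_{\rm tr}.$$

Its second term is meant to exploit low-rank structure in the clipped matrix. Their analysis assumes separate bounds on the two terms and does not compare them.

### 1.2 Our problem: the inflation factor

How large can the second term be in relation to the first? For $C>0$, clipping moves every entry toward zero, so it cannot increase the Frobenius norm. This bounds the ratio of the two terms by $\sqrt n$. We ask for the true growth of the ratio, for its dependence on the rank, and for its effect on recovery.

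### 1.3 Our contribution and approach

**1) We determine the worst-case ratio at every fixed rank (Section 2).** For $r\le3$ we obtain the leading constant, using a Mellin transform and spherical harmonics. For $r\ge4$ we obtain the order, with bounds that are uniform in $r$. No incoherence or boundedness is assumed.

**2) We show that the worst case is typical (Section 3).** For fixed $r\ge3$, a matrix with random continuous factors attains the worst-case order, even when the clipping rate is an arbitrarily small constant.

**3) We show that the second trace-norm obstructs exact recovery (Section 3).** For fixed $r\ge4$, any fixed positive weight on it forces a constant fraction of all entries to be observed.

### 1.4 Additional notation

Scalar functions act entrywise, and $t_+:=\max\{t,0\}$. Thus $\mathrm{Clip}(X)=X-(X-C)_+$. We write $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms, and $\odot$ for the entrywise product. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We put

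$$\beta:=\frac12-\frac3{2r}.$$

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute in Section 2 and Appendices A–C. In Section 3 and Appendices D–E, they may depend on $r$, $C$ and the distributions of the factors.

## 2 The inflation factor of clipping

### 2.1 Definition and intuition

**Definition 1 (Inflation factor).** For $C>0$, let

$$K(n,r):=\sup\left\{\frac{\|\mathrm{Clip}(X)\|_{\rm tr}}{\|X\|_{\rm tr}}:\ X\in\mathbb R^{n\times n},\ 1\le\operatorname{rank}X\le r\right\}.$$

By scaling, $K(n,r)$ does not depend on $C$, and $K(n,r)\ge1$.

Two mechanisms increase the trace-norm. First, the row and column norms can spread over about $\log n$ scales. The ceiling then acts like a triangular truncation of a matrix indexed by scales, which costs $\log\log n$. Second, the corner of $\min\{\cdot,C\}$ creates a tail of singular values of relative size $k^{-1/2-3/(2r)}$. This tail is summable exactly when $r<3$.

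### 2.2 The theorems

**Theorem 1 (Ranks one, two and three).** *For $r\le3$, we have $K(n,r)=(1+o(1))\,k_r(n)$ as $n\to\infty$, where*

$$k_1(n)=\frac1\pi\log\log n,\qquad k_2(n)=\frac{\pi+4}{2\pi^2}\log\log n,\qquad k_3(n)=\frac2{3\pi}\log n.$$

**Theorem 2 (Rank at least four).** *For all $n\ge1$ and $r\ge4$, with $\rho:=\min\{r,\log2n\}$,*

$$\rho^{-5/4}\,n^{\beta}\ \lesssim\ K(n,r)\ \lesssim\ \rho^{-1}\,n^{\beta}.$$

The proofs are in Appendices B and C. Theorem 2 gives the exact order for every fixed rank. With no restriction on the rank, it gives

$$\frac{\sqrt n}{(\log 2n)^{5/4}}\lesssim K(n,n)\lesssim\frac{\sqrt n}{\log 2n}.$$

We have not closed the remaining gap $\rho^{1/4}$ for growing rank.

## 3 Consequences for DTr-CMC

We now turn from extremal matrices to random ones.

**Assumption 1 (Random factors).** Fix $r\ge3$ and $C>0$. Let $M_{ij}=\langle u_i,v_j\rangle$, where $u_1,\dots,u_n$ and $v_1,\dots,v_n$ are independent samples from two fixed, bounded, compactly supported densities on $\mathbb R^r$. These densities are bounded away from zero near points $u^\circ$ and $v^\circ$, respectively, with $\langle u^\circ,v^\circ\rangle=C$.

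Define $\kappa_3(N):=\log2N$, and $\kappa_r(N):=N^\beta$ for $r\ge4$.

**Theorem 3 (The worst case is typical).** *Under Assumption 1, with probability tending to one,*

$$\|M\|_{\rm tr}\lesssim n\qquad\text{and}\qquad\|\mathrm{Clip}(M)\|_{\rm tr}\asymp n\,\kappa_r(n).$$

Let $\Omega$ contain each index pair with probability $p$, independently of the other pairs and of $M$. To study exact recovery, we replace the loss of DTr-CMC by constraints:

$$\min_X\ \|X\|_{\rm tr}+\lambda\|\mathrm{Clip}(X)\|_{\rm tr}\quad\text{s.t.}\quad\mathcal P_\Omega\mathrm{Clip}(X)=\mathcal P_\Omega\mathrm{Clip}(M).\tag{1}$$

For $\lambda=0$, this is the program in the exact recovery guarantee of Teshima et al.

**Theorem 4 (Failure of the double trace-norm).** *Under Assumption 1, there is a constant $A$ with the following property. If $1/n\le p\le1$, then with probability tending to one, $M$ is not a minimizer of Eq. (1) for any $\lambda>0$ such that*

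$$\frac{\lambda}{1+\lambda}>A\,\frac{\kappa_r(pn)}{\kappa_r(n)}.$$

**Corollary 1 (Separation).** *Fix $r\ge3$ and let the factors be uniform in the unit ball. For every fixed $C<1$ close enough to $1$, the following hold with probability tending to one.*

1. *If $\lambda=0$ and $p\ge A'(\log n)^2/n$, for a constant $A'$, then $M$ is the unique minimizer of Eq. (1).*
2. *If $\lambda>0$ is fixed, then $M$ is not a minimizer when $r\ge4$ and $1/n\le p\le c$, or when $r=3$ and $1/n\le p\le n^{c-1}$. Here $c=c(r,C,\lambda)>0$.*

The proofs are in Appendices D and E. These results concern exact recovery by global minimizers. They do not rule out good approximate predictions from DTr-CMC.

## 4 Related work

### 4.1 Clipped and rectified matrices

Liu et al. (2024) analyzed completion from the positive entries of a positive semidefinite matrix. Sanyal et al. (2018) observed that rectifying a low-rank matrix can produce a long tail of singular values. In the opposite direction, Saul et al. (2026) gave rank-three matrices with a sparse positive part and trace-norm of order $n^3$.

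The closest finite-dimensional estimate that we know is due to Li, Wang, and Woodruff (2020). They showed that the matrix $|\langle x,y\rangle|$ on $\{\pm1\}^d$ has $\binom d{d/2}$ eigenvalues of order $2^{d/2}/\sqrt d$. This yields $K(n,n)\gtrsim\sqrt n/\log^2n$. Theorem 2 improves both this bound and the elementary upper bound $\sqrt n$.

### 4.2 Approximation theory and harmonic analysis

The exponent $3/(2r)$ is not new. It occurs in the approximation of zonoids and of rectifier networks (Bourgain, Lindenstrauss, and Milman 1989; Matoušek 1996; Bach 2017). Siegel and Xu (2021) proved that the $L^2$ Kolmogorov widths of rectified ridge functions on a ball in $\mathbb R^r$ have order $N^{-3/(2r)}$, which predicts $\beta$. Their theorem concerns Lebesgue measure in a fixed dimension. We need arbitrary finite point sets, unrestricted row norms, and constants uniform in the dimension. We know of no earlier counterpart of Theorem 1 or Theorem 4.

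Several of our tools have classical origins:

- Triangular truncation has logarithmic norm (Kwapień and Pełczyński 1970), with constant $1/\pi$ (Angelos, Cowen, and Narayan 1992).
- Appendix B is a quantitative form of the transference between Fourier and Schur multipliers (Bożejko and Fendler 1984).
- Extracting $e^{\mathrm i\xi X}$ from shifted copies of $f(X)$ follows Helson, Kahane, Katznelson, and Rudin (1959).
- Lemma 2 combines the packing bound of Haussler (1995) with polynomial approximation of the rectifier, as used by Goel et al. (2017).

## 5 Conclusion

We determined how much clipping can increase the trace-norm at every fixed rank, with exact constants up to rank three. From rank three on, the worst-case order is typical, and penalizing the clipped matrix works against exact recovery. It remains open whether the correct power of $\rho$ in Theorem 2 is $-5/4$.

## Appendix A: Basic lemmas

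### A.1 Preliminary

Let $D_\alpha$ be the diagonal matrix with diagonal $\alpha$. For a real or complex matrix $H$, take maxima over unit vectors $\alpha,\alpha'$ and define

$$\gamma(H):=\max\|D_\alpha HD_{\alpha'}\|_{\rm tr},\qquad e_R(H):=\max\ \min_{\operatorname{rank}Z\le R}\|D_\alpha HD_{\alpha'}-Z\|_{\rm F}.$$

Here $\gamma$ is the Schur multiplier norm. We use the following elementary facts.

- If $H_{ij}=\langle x_i,y_j\rangle$ with vectors of norm at most one, then $\gamma(H)\le1$.
- The singular value decomposition of $Z$ gives $\|H\odot Z\|_{\rm tr}\le\gamma(H)\|Z\|_{\rm tr}$. Hence $\gamma(H\odot H')\le\gamma(H)\gamma(H')$.
- We have $e_R(H)\le\gamma(H)/\sqrt R$. If $H$ has $N$ rows, then $\gamma(H)\le\sqrt N\|H\|_\infty$.

Let $\|\cdot\|_{(N)}$ be the sum of the $N$ largest singular values. Grouping them dyadically gives

$$\|D_\alpha HD_{\alpha'}\|_{(N)}\le\|H\|_\infty+\sum_{k\ge0:\,2^k<N}2^{k/2}e_{2^k}(H).\tag{2}$$

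### A.2 Low-rank approximation

In this subsection, $W_{ij}=\langle u_i,v_j\rangle-\eta_j$, with $u_i,v_j\in\mathbb R^r$ and $\eta_j\in\mathbb R$.

**Lemma 1.** *If $f(t)=\int_{-\infty}^tg$ with $g\in L^1(\mathbb R)$, then $e_R(f(W))\lesssim\|g\|_1R^{-1/(2r)}$.*

*Proof.* Assume $\|g\|_1=1$ and fix $\alpha,\alpha'$. Give the pairs $(j,\tau)$ the probability measure $\nu=|\alpha'_j|^2|g(\tau)|\,d\tau$, and let $S_i:=\{(j,\tau):W_{ij}>\tau\}$. These sets have VC dimension at most $r$, because $r+1$ affine inequalities on $\mathbb R^r$ cannot realize all $2^{r+1}$ truth patterns.

By Haussler (1995), a family of VC dimension at most $r$ whose pairwise symmetric differences have measure greater than $\delta\in(0,1]$ has at most

$$e(r+1)(2e/\delta)^r\le(4e^2/\delta)^r$$

members. Take $\delta=\min\{1,4e^2R^{-1/r}\}$. A maximal such family gives at most $R$ representatives, and every $i$ has a representative $i'$ with

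$$\sum_j|\alpha'_j|^2|f(W_{ij})-f(W_{i'j})|^2\le\nu(S_i\triangle S_{i'})\le\delta.$$

Replace each row of $f(W)$ by its representative. ∎

**Lemma 2.** *If $\|u_i\|,\|v_j\|\le1$ and $\eta_j\ge0$, then*

$$e_R(W_+)\lesssim\frac{R^{-3/(2r)}}{\min\{r,\log2R\}}.$$

*Proof.* Replacing $\eta_j$ by $\min\{\eta_j,1\}$ does not change $W_+$, so we may assume $\gamma(W/2)\le1$.

By Jackson's theorem in $L^1$, for every $q\ge1$ there is a polynomial $P$ of degree at most $q$ with $P(-1)=0$ and $\int_{-1}^1|\mathbf 1_{t>0}-P'(t)|\,dt\lesssim1/q$. On $[-1,1]$ write $t_+=P(t)+f(t)$. Then $f$ has supremum and total variation $O(1/q)$.

Suppose $R\ge2(2e)^r$, and take $q=\lfloor r(R/2)^{1/r}/(2e)\rfloor\ge r$. Each column of $P(W/2)$ is a polynomial in $u_i$, so this matrix has rank at most $\binom{q+r}r\le(2eq/r)^r\le R/2$. Lemma 1, applied to $f(W/2)$, gives

$$e_R(W_+)\lesssim q^{-1}R^{-1/(2r)}\lesssim r^{-1}R^{-3/(2r)}.$$

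Otherwise $R^{1/r}\le4e$, and we take $q=\lceil(\log2R)/5\rceil$. The Chebyshev recurrence gives $\gamma(T_k(W/2))\le3^k$. The Chebyshev coefficients of $P$ are bounded, because $P$ is bounded on $[-1,1]$. Hence

$$e_R(W_+)\lesssim3^q/\sqrt R+1/q\lesssim1/\log2R.\qquad∎$$

For $r\ge4$ we have $\beta\ge1/8$. Therefore Eq. (2) gives, under the hypotheses of Lemma 2,

$$\|D_\alpha W_+D_{\alpha'}\|_{(N)}\lesssim\Gamma_r(N):=\begin{cases}\log2N&r\le3,\\ N^\beta/\min\{r,\log2N\}&r\ge4.\end{cases}\tag{3}$$

In particular, $\gamma(W_+)\lesssim\Gamma_r(N)$ if $W$ has at most $N$ rows, whatever the number of columns.

## Appendix B: Proof of Theorem 1

In this appendix and the next, $C=1$. It suffices to estimate $\|(X-1)_+\|_{\rm tr}/\|X\|_{\rm tr}$, which differs from the ratio in Definition 1 by at most one.

### B.1 Main lemma

Let $Z_\ell$ be the zonal polynomials of $S^{r-1}$, normalized by $Z_\ell(1)=1$. They are $1$ and $c$ for $r=1$, the Chebyshev polynomials for $r=2$, and the Legendre polynomials for $r=3$. The addition theorem reads

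$$d_\ell Z_\ell(\langle x,y\rangle)=\sum_{k=1}^{d_\ell}\varphi_{\ell k}(x)\varphi_{\ell k}(y),$$

where the spherical harmonics $\varphi_{\ell k}$ are orthonormal for the uniform probability measure. Thus $\gamma(Z_\ell(\langle x_i,y_j\rangle))\le1$ for unit vectors $x_i,y_j$.

Let $c$ be the inner product of two independent uniform unit vectors. For $z=\varepsilon+\mathrm i\omega$ with $0\le\varepsilon\le1$, put

$$a_\ell(z):=d_\ell\,\mathbb E[c_+^{1+z}Z_\ell(c)],\qquad g(z):=\sum_\ell|a_\ell(z)|.$$

We show below that $g(z)$ is finite. Hence $c_+^{1+z}=\sum_\ell a_\ell(z)Z_\ell(c)$ uniformly, and

$$\gamma\big(\langle x_i,y_j\rangle_+^{1+z}\big)\le g(z).\tag{4}$$

**Lemma 3 (Main lemma).** *Let $\log(1/\varepsilon)\sim\log\log n$ and $\log\Lambda\sim\frac13\log n$. Then both*

$$J^+:=\frac1{2\pi}\int_{\mathbb R}\min\Big\{1,\frac{2\Lambda}{|z|}\Big\}\frac{g(z)\,d\omega}{|z(1+z)|}\quad\text{and}\quad J^-:=\frac1{2\pi}\int_{-\Lambda}^{\Lambda}\sum_{\ell\le\Lambda}\frac{|a_\ell(z)|\,d\omega}{|z(1+z)|}$$

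*are asymptotic to $k_r(n)$.*

*Proof.* **(Ranks one and two.)** For $r=1$, we have $a_0=a_1=1/2$.

For $r=2$, $g(z)$ is the sum of the absolute Fourier coefficients of $f_z(\theta)=(\cos\theta)_+^{1+z}$. We use the standard inequality

$$\sum|\hat f|\lesssim\|f\|_2+(\|f\|_2\|f'\|_2)^{1/2}.$$

Since $|f_z|\le1$ and $|f_z'|\le|1+z|$, it gives $g(z)\lesssim(1+|\omega|)^{1/2}$. Applied to $f_z-f_0$, it gives $\sum_\ell|a_\ell(z)-a_\ell(0)|\to0$ as $z\to0$. The expansion

$$|\cos\theta|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k+1}\cos2k\theta}{4k^2-1}$$

shows that $g(0)=\frac12+\frac2\pi$.

In both cases, the range $|\omega|>\delta$ contributes $O_\delta(1)$ to $J^\pm$. Moreover,

$$\int_{-\delta}^\delta\frac{d\omega}{|z(1+z)|}=2\log(1/\varepsilon)+O_\delta(1).$$

Letting $n\to\infty$ and then $\delta\to0$ gives $J^\pm\sim\frac{g(0)}\pi\log(1/\varepsilon)\sim k_r(n)$.

**(Rank three.)** Here $a_\ell=(\ell+\frac12)I_\ell$, where $I_\ell=\int_0^1c^{1+z}Z_\ell(c)\,dc$. The classical formulas for Legendre moments are

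$$I_0=\frac1{2+z},\qquad I_1=\frac1{3+z},\qquad I_{\ell+2}=\frac{z+1-\ell}{z+4+\ell}\,I_\ell.$$

Let $|\omega|\ge1$ and $\phi(x)=\log(x^2+\omega^2)$. By Taylor's theorem,

$$\log\Big|\frac{I_{\ell+2}}{I_\ell}\Big|=\frac{\phi(\ell-1-\varepsilon)-\phi(\ell+4+\varepsilon)}2=-\frac{5+2\varepsilon}4\big(\phi(\ell+2)-\phi(\ell)\big)+O\Big(\frac1{\ell^2+\omega^2}\Big).$$

The errors sum to $O(1/|\omega|)$, so

$$|I_\ell|=|\omega|^{-1}(1+\ell^2/\omega^2)^{-(5+2\varepsilon)/4}\,e^{O(1/|\omega|)}.$$

Comparing sums with integrals gives

$$g(z)=\frac{2|\omega|}{1+2\varepsilon}+O(1),\qquad\sum_{\ell>\Lambda}|a_\ell(z)|\lesssim|\omega|^{3/2}\Lambda^{-1/2}.$$

The ratio $|z+1-\ell|/|z+4+\ell|$ increases with $|\omega|$. Comparison with $\omega=1$ therefore gives $g(z)\lesssim1$ for $|\omega|\le1$. Integrating these estimates,

$$J^\pm=\frac{2\log\Lambda}{\pi(1+2\varepsilon)}+O(\log(1/\varepsilon))\sim k_3(n).\qquad∎$$

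### B.2 Upper bound

Take $\varepsilon=1/(\log n\log\log n)$ and $\Lambda=n^{1/3}$. Write $X=UV^\top$ with rows $u_i,v_j\in\mathbb R^r$ and $\|U\|_{\rm F}\|V\|_{\rm F}=\|X\|_{\rm tr}$.

**(Limiting the scales.)** The rows of $(X-1)_+$ with $\|u_i\|\le\|U\|_{\rm F}/n$ have total Frobenius norm at most $\|X\|_{\rm tr}/\sqrt n$. Their trace-norm is thus at most $\|X\|_{\rm tr}$. Discard these rows and the analogous columns.

On what remains, the numbers $\sigma_{ij}:=\log(\|u_i\|\|v_j\|)$ lie in an interval of length $2\log n$. Let $c_{ij}$ be the cosine of the angle between $u_i$ and $v_j$, and let

$$F_{ij}:=(c_{ij}-e^{-\sigma_{ij}})_+.$$

Since $(X_{ij}-1)_+=\|u_i\|F_{ij}\|v_j\|$, it suffices to bound $\gamma(F)$.

If $\max\sigma_{ij}>3\log n$, then $|F_{ij}-(c_{ij})_+|\le1/n$ everywhere, and $\gamma(F)\le g(0)+1$. So assume $\max\sigma_{ij}\le3\log n$.

**(Smoothing the corner.)** Let $\psi(y)=(1-e^{-y})_+$. Then $F_{ij}=(c_{ij})_+\psi(\log X_{ij})$, where functions of $\log X_{ij}$ are read as zero when $X_{ij}\le0$. Put

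$$\psi_\Lambda(y):=\int_0^1\psi(y-\theta/\Lambda)\,d\theta.$$

The function $\psi-\psi_\Lambda$ vanishes for $y\le0$. Its total variation is at most $2/\Lambda$, because $\psi'$ has total variation $2$. Lemma 1 and Eq. (2) give

$$\gamma\big((\psi-\psi_\Lambda)(\log X)\big)\lesssim n^{1/3}/\Lambda=1.$$

By Eq. (4) with $z=0$, replacing $\psi$ by $\psi_\Lambda$ changes $\gamma(F)$ by $O(1)$.

**(Inverting the transform.)** The Laplace transform of $\psi_\Lambda$ is $\chi(z)/(z(1+z))$, where $\chi(z)=\int_0^1e^{-z\theta/\Lambda}d\theta$ satisfies $|\chi(z)|\le\min\{1,2\Lambda/|z|\}$. Inversion on the line $\operatorname{Re}z=\varepsilon$ gives

$$(c_{ij})_+\psi_\Lambda(\log X_{ij})=\frac1{2\pi}\int_{\mathbb R}(c_{ij})_+^{1+z}\,e^{z\sigma_{ij}}\frac{\chi(z)\,d\omega}{z(1+z)}.$$

The matrix $(e^{z\sigma_{ij}})$ has rank one and entries of modulus at most $n^{3\varepsilon}=1+o(1)$. By Eq. (4) and Lemma 3,

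$$\gamma(F)\le(1+o(1))J^++O(1)\sim k_r(n).$$

### B.3 Lower bound

Take

$$S=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\qquad\varepsilon=\frac{2\log\log n}S,\qquad\Lambda=\lfloor n^{1/3}e^{-S}\rfloor,\qquad h=\frac1\Lambda.$$

By Carathéodory's theorem, there are $m\le9\Lambda^2$ nodes $x_j\in S^{r-1}$ and probability weights $w_j$ that integrate all polynomials of degree at most $2\Lambda$ exactly.

**(A weighted matrix.)** Choose $\theta,\theta'$ uniformly in $[0,h)$ and a uniformly random orthogonal matrix $O$, all independently. Index rows by $(s,j)$ and columns by $(t,j')$, where $s\in\theta+h\mathbb Z_{\ge0}$ and $t\in\theta'+h\mathbb Z_{\ge0}$. Put

$$c_{jj'}=\langle x_j,Ox_{j'}\rangle,\qquad\mu_{s,j}=2\varepsilon he^{-2\varepsilon s}w_j,\qquad\tilde F_{(s,j),(t,j')}=\sqrt{\mu_{s,j}\mu_{t,j'}}\,(c_{jj'}-e^{t-s})_+.$$

The weights $\mu$ sum to $1+o(1)$ on each side.

For an integer $k\ge0$, the $\Lambda m$ rows with $s\in[k,k+1)$ have total weight at most $2\varepsilon e^{-2\varepsilon k}$. On these rows,

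$$(c_{jj'}-e^{t-s})_+=e^{k+1-s}\big(\langle e^{s-k-1}x_j,Ox_{j'}\rangle-e^{t-k-1}\big)_+.$$

By Eq. (3), this block of $\tilde F$ has trace-norm $O(\sqrt\varepsilon\,e^{-\varepsilon k}\log n)$. The same holds for the columns with $t\in[k,k+1)$, by transposing and using the vectors $e^{k-t}Ox_{j'}$. Thus $\tilde F$ is of trace class. Its restriction $\tilde F_S$ to $s,t<S$ satisfies

$$\|\tilde F-\tilde F_S\|_{\rm tr}\lesssim\varepsilon^{-1/2}e^{-\varepsilon S}\log n=o(1).$$

**(A dual matrix.)** Choose $\zeta_\ell(\omega)$ of modulus one such that $\zeta_\ell(\omega)a_\ell(z)/(z(1+z))\ge0$. Define

$$y(\sigma,c):=\frac1{2\pi}\int_{-\Lambda}^\Lambda\sum_{\ell\le\Lambda}\zeta_\ell(\omega)e^{-\mathrm i\omega\sigma}d_\ell Z_\ell(c)\,d\omega,\qquad Y_{(s,j),(t,j')}:=h\sqrt{w_jw_{j'}}\;y(s-t,c_{jj'}).$$

By exactness of the quadrature and Parseval's identity on $[-\pi/h,\pi/h]$, the map

$$\alpha\longmapsto\Big(\sum_{s,j}\sqrt{hw_j/2\pi}\;e^{-\mathrm i\omega s}\varphi_{\ell k}(x_j)\,\alpha_{s,j}\Big)_{|\omega|\le\Lambda,\ \ell\le\Lambda,\ k\le d_\ell}$$

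is a contraction into $L^2$. So is its analogue for columns. By the addition theorem, $Y$ factors through these two maps and multiplication by $\zeta$. Hence $\|Y\|_{\rm op}\le1$.

The sum of the entries of $Y\odot\tilde F$ converges absolutely. Averaging over $\theta,\theta',O$ turns it into

$$2\varepsilon\int_0^\infty\!\!\int_0^\infty e^{-\varepsilon(s+t)}\,\mathbb E\big[y(s-t,c)(c-e^{t-s})_+\big]\,ds\,dt=\int_0^\infty e^{-\varepsilon\sigma}\,\mathbb E\big[y(\sigma,c)(c-e^{-\sigma})_+\big]\,d\sigma.$$

This equals $J^-$, because

$$\int_0^\infty(c-e^{-\sigma})_+e^{-z\sigma}d\sigma=\frac{c_+^{1+z}}{z(1+z)}.$$

Therefore some choice of $\theta,\theta',O$ has $\|\tilde F_S\|_{\rm tr}\ge J^--o(1)$.

**(Replacing weights by repetitions.)** Let $N_0=S\Lambda m$ and $Q=N_0\log n$. For $s,t<S$, let $U$ contain $\lceil Q\mu_{s,j}e^{2(S-s)}\rceil$ copies of the row $e^sx_j$. Let $V$ contain $\lceil Q\mu_{t,j'}e^{2t}\rceil$ copies of the row $e^{-t}Ox_{j'}$.

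Each factor has at most $3Qe^{2S}\le27Se^{-S}n\log n\le n$ rows when $n$ is large. Pad both with zero rows and set $X=UV^\top$. Then

$$\|X\|_{\rm tr}\le\|U\|_{\rm F}\|V\|_{\rm F}\le(1+o(1))Qe^S.$$

Repeating a row or column $k$ times has the same effect on the nonzero singular values as multiplying it by $\sqrt k$. Hence $\|(X-1)_+\|_{\rm tr}\ge Qe^S\|\tilde F_S\|_{\rm tr}$. Lemma 3 completes the proof. ∎

## Appendix C: Proof of Theorem 2

### C.1 Upper bound

Write $X=UV^\top$ with $\|U\|_{\rm F}=1$ and $\|V\|_{\rm F}=\|X\|_{\rm tr}$, and ignore zero rows and columns. For $k\ge0$, at most $N_k:=\min\{n,4^{k+1}\}$ rows satisfy $2^{-k-1}<\|u_i\|\le2^{-k}$. On these rows,

$$(X_{ij}-1)_+=2^{-k}\Big(\Big\langle2^ku_i,\frac{v_j}{\|v_j\|}\Big\rangle-\frac{2^k}{\|v_j\|}\Big)_+\|v_j\|.$$

By Eq. (3),

$$\|(X-1)_+\|_{\rm tr}\lesssim\|X\|_{\rm tr}\sum_{k\ge0}2^{-k}\sqrt{N_k}\,\Gamma_r(N_k).$$

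The terms with $4^{k+1}\le n$ equal $2\Gamma_r(4^{k+1})$. They sum to $O(\Gamma_r(n))$ because $\beta\ge1/8$. The remaining terms form a geometric series with sum $O(\Gamma_r(n))$. This proves the upper bound.

### C.2 Lower bound

**(Construction.)** Let $d=r-1$ and $m\ge1$. Put $h=m^{-1/d}$ and $L=\lceil16\sqrt d/h\rceil$. For $a,b\le m$, let $x_a,y_b$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $G_{ab}=\langle x_a,y_b\rangle$. Define

$$X_{(a,k),(b,l)}:=\frac{G_{ab}+hl}{hk},\qquad L\le k\le4L+1,\quad2L<l\le3L.$$

This matrix has factors $(x_a,\sqrt d)/(hk)$ and $(y_b,hl/\sqrt d)$ in $\mathbb R^r$. Their Frobenius norms give

$$\mathbb E\|X\|_{\rm tr}\lesssim md/h.\tag{5}$$

**(Isolating the corner.)** Multiply row $(a,k)$ of $(X-1)_+$ by $k$, and take second differences in $k$. This produces

$$B_{(a,k),(b,l)}=\big(1-|G_{ab}/h+l-k|\big)_+,\qquad L<k\le4L,$$

with $\|B\|_{\rm tr}\le20L\|(X-1)_+\|_{\rm tr}$.

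For $\theta\in\frac{2\pi}L\mathbb Z\cap[\frac12,1]$, define the $m\times m$ matrix

$$B_\theta:=\frac1L\sum_{k,l}e^{\mathrm i\theta(k-l)}B_{(\cdot,k),(\cdot,l)}.$$

Since $L\ge28$, there are $\gtrsim L$ such values of $\theta$. Their exponentials are orthogonal on both index ranges, so $\sum_\theta\|B_\theta\|_{\rm tr}\le\sqrt3\,\|B\|_{\rm tr}$.

Let $E_\theta:=e^{\mathrm i\theta G/h}$ entrywise. If $|G_{ab}|\le hL$, then $(B_\theta)_{ab}$ is the value at $G_{ab}/h$ of the linear interpolant of $j\mapsto e^{\mathrm i\theta j}$ on $\mathbb Z$. It thus differs from $(E_\theta)_{ab}$ by at most $\theta^2/8$. The opposite event has probability at most $1/256$, and there the difference is at most $2$. Hence

$$\mathbb E\|B_\theta-E_\theta\|_{\rm F}^2\le m^2/32,\qquad\mathbb E\|B_\theta-E_\theta\|_{\rm tr}\le m^{3/2}/\sqrt{32}.$$

**(A fourth moment.)** For the Schatten 4-norm,

$$\mathbb E\|E_\theta\|_4^4=\sum_{a,a',b,b'}\mathbb E\,e^{\mathrm i\theta\langle x_a-x_{a'},\,y_b-y_{b'}\rangle/h}\le2m^3+m^4(1+4\theta^2/h^2)^{-d/2}\le3m^3.$$

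Hölder's inequality gives $\|E_\theta\|_{\rm tr}\ge\|E_\theta\|_{\rm F}^3/\|E_\theta\|_4^2$, and $\|E_\theta\|_{\rm F}=m$. By Jensen's inequality, $\mathbb E\|E_\theta\|_{\rm tr}\ge m^{3/2}/\sqrt3$. Consequently $\mathbb E\|B_\theta\|_{\rm tr}\ge0.4\,m^{3/2}$ and

$$\mathbb E\|(X-1)_+\|_{\rm tr}\gtrsim m^{3/2}.$$

By Eq. (5), some realization has $\|(X-1)_+\|_{\rm tr}/\|X\|_{\rm tr}\gtrsim m^{1/2-1/d}/d$.

**(Finishing the proof.)** Both dimensions of $X$ are at most $68\sqrt d\,m^{1+1/d}$. If $n\ge68\sqrt d$, take $m=\lfloor(n/(68\sqrt d))^{d/r}\rfloor$ and pad with zeros. Using also $K(n,r)\ge1$, we obtain

$$K(n,r)\gtrsim(n/\sqrt d)^\beta/d\ge r^{-5/4}n^\beta.$$

For smaller $n$, this follows from $K(n,r)\ge1$ alone. Finally, if $r>r':=\max\{4,\lceil\log2n\rceil\}$, apply the bound with $r'$ in place of $r$ and use $n^{-3/(2r')}\ge e^{-3/2}$. ∎

## Appendix D: Proof of Theorem 3

The factors are bounded, so $\|M\|_{\rm tr}\lesssim n$. Theorems 1 and 2 then give the upper bound.

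Changing one $u_i$ or $v_j$ changes $\|(M-C)_+\|_{\rm tr}$ by $O(\sqrt n)$. By McDiarmid's inequality, this norm is within $n\sqrt{\kappa_r(n)}$ of its mean with probability tending to one. It therefore suffices to prove

$$\mathbb E\|(M-C)_+\|_{\rm tr}\gtrsim n\kappa_r(n).$$

**(Local coordinates.)** After scaling and a change of basis $(u,v)\mapsto(Bu,B^{-\top}v)$, we may assume that $C=1$ and that $u^\circ=v^\circ$ is the last coordinate vector. Let $d=r-1$, $u=(u',u_r)$ and $v=(v',v_r)$. For a small fixed $\eta>0$, put

$$x=\frac{u'}{\sqrt\eta\,u_r},\qquad s=\frac{1/u_r-1}\eta,\qquad y=\frac{v'}{\sqrt\eta},\qquad t=\frac{v_r-1}\eta.$$

Then

$$\langle u,v\rangle-1=\eta u_r\big(\langle x,y\rangle+t-s\big).$$

If $\eta$ is small enough, $(x,s)$ has density bounded below on $[0,1]^d\times[-1,d+2]$, and $u_r\ge1/2$ there. Likewise, $(y,t)$ has density bounded below on $[0,1]^r$. Write each distribution as a mixture with the uniform distribution on its box as one component. Call a sample *marked* if it comes from that component.

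**(Averaging over cubes.)** Let $L$ be even with $L^r\asymp n$, and divide both boxes into cubes of side $1/L$. The probability that a cube contains a marked sample is the same for all cubes of a box, and it is bounded below. Given that there is such a sample, the first one is uniform in the cube.

Form a matrix indexed by pairs of cubes by evaluating $(\langle x,y\rangle+t-s)_+$ at these first samples, with zero rows and columns for empty cubes. Its trace-norm is at most $(2/\eta)\|(M-1)_+\|_{\rm tr}$. Its expectation is a multiple, bounded below, of the matrix $\bar H$ of cube averages of the same function. Jensen's inequality gives

$$\mathbb E\|(M-1)_+\|_{\rm tr}\gtrsim\|\bar H\|_{\rm tr}.$$

**(Periodization.)** On $[-1,d+1]$, the function $T(\xi):=\operatorname{dist}(\xi,\mathbb Z)$ satisfies

$$T(\xi)=(\xi+1)_++2\sum_{k=1}^{2d+3}(-1)^k(\xi+1-k/2)_+.$$

Let $\bar T$ be the matrix of cube averages of $T(\langle x,y\rangle+t-s)$ on $[0,1]^r\times[0,1]^r$. Since $L$ is even, $\bar T$ is a bounded linear combination of submatrices of $\bar H$. Thus $\|\bar T\|_{\rm tr}\lesssim\|\bar H\|_{\rm tr}$.

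The Fourier coefficients of $T$ at odd $j$ are $\tau_j=-1/(\pi j)^2$. Let $\bar E_j$ be the $L^d\times L^d$ matrix of cube averages of $e^{2\pi\mathrm ij\langle x,y\rangle}$. The discrete Fourier transform in the last coordinates makes $\bar T$ block diagonal. For odd $j$ modulo $L$, the block is

$$\bar T_j=L\sum_{j'\equiv j\ (\mathrm{mod}\ L)}\tau_{j'}\Big(\frac{\sin(\pi j'/L)}{\pi j'/L}\Big)^2\bar E_{j'}.$$

Let $j$ be odd with $1\le j\le c_0L$, where $c_0>0$ is a small constant. We use three estimates.

- The phase $2\pi j\langle x,y\rangle$ varies by $O(c_0)$ on a pair of cubes, so every entry of $\bar E_j$ has modulus at least $1/2$.
- The other coefficients in the block satisfy $\sum_{j'\equiv j,\,j'\ne j}|\tau_{j'}|\lesssim L^{-2}$, and $\|\bar E_{j'}\|_\infty\le1$.
- The matrix $L^{-d}\bar E_j$ is a compression of the operator on $L^2(\mathbb R^d)$ with kernel $e^{2\pi\mathrm ij\langle x,y\rangle}$. By Plancherel's theorem, $\|\bar E_j\|_{\rm op}\le L^dj^{-d/2}$.

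The first two give $|\langle\bar T_j,\bar E_j\rangle|\gtrsim L^{2d+1}j^{-2}$. The third then gives $\|\bar T_j\|_{\rm tr}\gtrsim L^rj^{(r-5)/2}$. Therefore

$$\|\bar T\|_{\rm tr}\gtrsim L^r\sum_{j\le c_0L,\ j\text{ odd}}j^{(r-5)/2}\asymp n\kappa_r(n).\qquad∎$$

## Appendix E: Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

We construct a feasible matrix that never exceeds the ceiling and has small trace-norm. Let $N=pn$, $\delta=N^{-1/r}$ and $H=(C-M)_+$.

**(A one-sided approximation.)** Divide $\mathbb R^r$ into cubes of side $\delta$. Set $B_{ij}=C-M_{ij}$ if $\langle u,v_j\rangle\le C$ for every $u$ in the cube containing $u_i$, and set $B_{ij}=0$ otherwise. The rows belonging to one cube have rank at most $r+1$, so $B$ has rank $R\lesssim N$. Moreover, $B\ge0$ and

$$0\le H_{ij}-B_{ij}\le A_1\delta\,\mathbf 1\{|M_{ij}-C|\le A_1\delta\}$$

for a constant $A_1$.

Given $v_j$, the event in this indicator has probability $O(\delta)$. This is trivial if $A_1\delta>C/2$. Otherwise the event forces $\|v_j\|\gtrsim1$ and confines $u_i$ to a slab of width $O(\delta)$.

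Given all $v_j$, the rows are independent, and $\delta n\to\infty$. Apply Chernoff's bound first to the row counts divided by $n$, and then to $\Omega$. With probability tending to one, the event occurs for $O(\delta n^2)$ pairs, of which $O(p\delta n^2)$ lie in $\Omega$. Hence

$$\|H-B\|_{\rm F}\lesssim n\delta^{3/2},\qquad\|\mathcal P_\Omega(H-B)\|_{\rm F}\lesssim\sqrt p\,n\delta^{3/2}.$$

We have $H=(M-C)_+-M+C$ entrywise. After rescaling the factors, Eq. (3) with uniform weights gives $\|H\|_{(R)}\lesssim n\kappa_r(N)$. Since $\sqrt N\delta^{3/2}=N^\beta\lesssim\kappa_r(N)$, we obtain

$$\|B\|_{\rm tr}=\|B\|_{(R)}\le\|H\|_{(R)}+\sqrt R\,\|H-B\|_{\rm F}\lesssim n\kappa_r(N),$$

$$\|\mathcal P_\Omega(H-B)\|_{\rm tr}\le\sqrt n\,\|\mathcal P_\Omega(H-B)\|_{\rm F}\lesssim n\kappa_r(N).$$

**(Finishing the proof.)** Define $X:=C-B-\mathcal P_\Omega(H-B)$ entrywise. Then $X\le C$ everywhere, and $X=\mathrm{Clip}(M)$ on $\Omega$. So $X$ is feasible and $\mathrm{Clip}(X)=X$. Its objective value in Eq. (1) is at most $(1+\lambda)A_2n\kappa_r(pn)$ for a constant $A_2$.

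By Theorem 3, the objective value of $M$ is at least $\lambda A_3n\kappa_r(n)$ for a constant $A_3>0$. The theorem follows with $A=A_2/A_3$. ∎

### E.2 Proof of Corollary 1

Assumption 1 holds for every $C\in(0,1)$, so the second claim follows from Theorem 4.

For the first claim, let $P$ and $P'$ be the orthogonal projections onto the column and row spaces of $M$. Let $\mathcal T$ be the range of $\mathcal P_{\mathcal T}Z:=PZ+ZP'-PZP'$. Let $\Pi$ keep the entries at which $M_{ij}>C$. Almost surely, no entry equals $C$.

In this situation, Theorem 1 of Teshima et al. (2019) involves the coherence $\mu_0=\frac nr\max_i\max\{P_{ii},P'_{ii}\}$, the joint coherence $\mu_1\le\mu_0\sqrt r$, and the quantities

$$\rho_{\rm F}=\nu_{\mathcal B}=\|\mathcal P_{\mathcal T}\Pi\mathcal P_{\mathcal T}\|_{\rm op},\qquad\rho_\infty=\sup_{0\ne Z\in\mathcal T}\frac{\|\mathcal P_{\mathcal T}\Pi Z\|_\infty}{\|Z\|_\infty},\qquad\rho_{\rm op}=\sqrt r\mu_1\sup_{0\ne Z\in\mathcal T}\frac{\|\Pi Z\|_{\rm op}}{\|Z\|_{\rm op}}.$$

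It implies the following statement. If these quantities are at most $1/8$, and $p$ exceeds a sufficiently large multiple of $\max\{\mu_0,\mu_1^2\}\,r(\log n)^2/n$, then $M$ is the unique minimizer of Eq. (1) for $\lambda=0$ with probability $1-o(1)$.

By the law of large numbers, with probability tending to one all entries of $P$ and $P'$ have modulus at most $\mu/n$, where $\mu$ depends only on $r$. An entry of $M$ can exceed $C$ only if both of its factors have norm above $C$. So, with probability tending to one, each row and column has at most $\theta n$ such entries, where $\theta:=2(1-C^r)$.

For $Z\in\mathcal T$, use the orthogonal decomposition $Z=PZ+(I-P)ZP'$. In the first term, each squared entry is at most $\mu/n$ times the squared norm of its column. In the second, the same holds with rows in place of columns. Thus

$$\|\Pi Z\|_{\rm F}\le\sqrt{2\theta\mu}\,\|Z\|_{\rm F}\le2\sqrt{\theta\mu r}\,\|Z\|_{\rm op}.$$

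The entrywise bounds on $P$ and $P'$ also give

$$\|\mathcal P_{\mathcal T}\Pi Z\|_\infty\le\theta(2\mu+\mu^2)\|Z\|_\infty.$$

All the required quantities are therefore at most $1/8$ when $C$ is close enough to $1$. ∎
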